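# A Short Proof of the Restricted Isometry Property for Toeplitz-Structured Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bajwa, Haupt, Raz, Wright and Nowak proved that a $k\times n$ Toeplitz matrix generated by independent, suitably scaled Gaussian, Bernoulli or ternary variables has the restricted isometry property of order $3m$ with probability at least $1-e^{-c_2k/m^2}$, provided $k\ge c_1m^3\ln(n/m)$. Their proof and the simpler one found later both split dependent variables into independent groups. This paper gives a short, self-contained proof with no such splitting. We subtract an independent copy of the matrix and factor a difference of squares; a sign symmetry then deals with all the dependencies at once. The only inequalities quoted are those of Cauchy–Schwarz, Jensen and Markov. The same proof covers every centered, unit-variance subgaussian distribution, and every fixed arrangement in which no variable is repeated within a row or a column. For $n\ge 2m$, it also gives the known improvement from $m^3$ to $m^2$.

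***Index Terms*—** Compressed sensing, restricted isometry property, symmetrization, Toeplitz matrices

## 1. INTRODUCTION

### 1.1. Background

Compressed sensing (CS) seeks to recover a vector $x\in\mathbb R^n$ with at most $m$ non-zero entries from observations $y=Ax\in\mathbb R^k$, where $k$ is much smaller than $n$. Write $\|z\|_0$ for the number of non-zero entries of $z$, and put

$$
\Delta_s(A)=\max\Big\{\,\big|\|Az\|_2^2-1\big| \;:\; \|z\|_2=1,\ \|z\|_0\le s\Big\}. \tag{1}
$$

The matrix $A$ has the *restricted isometry property* (RIP) of order $s$ with constant $\delta$ if $\Delta_s(A)\le\delta$. When $\Delta_{2m}(A)<\sqrt2-1$, every $m$-sparse $x$ is the unique minimizer of $\|z\|_1$ subject to $Az=Ax$ [1]. In particular, RIP of order $3m$ with $\delta<1/3$ guarantees exact recovery.

Matrices with independent and identically distributed (IID) Gaussian or Bernoulli entries have this property with high probability once $k\ge\text{const}\cdot m\ln(n/m)$ [2]. Observations made by convolution lead instead to the Toeplitz matrix

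$$
A=\begin{bmatrix}
a_n&a_{n-1}&\cdots&a_1\\
a_{n+1}&a_n&\cdots&a_2\\
\vdots&\vdots&&\vdots\\
a_{n+k-1}&a_{n+k-2}&\cdots&a_k
\end{bmatrix}, \tag{2}
$$

whose rows are dependent. Bajwa, Haupt, Raz, Wright and Nowak [3] established RIP for (2) when $k\ge\text{const}\cdot m^3\ln(n/m)$. They used the Hajnal–Szemerédi coloring theorem to cut each column submatrix into IID blocks, and then applied the IID theory.

The simplest earlier proof that we know of is that of Haupt, Bajwa, Raz and Nowak [4]. It requires $k\ge\text{const}\cdot m^2\ln n$ and combines Geršgorin's theorem with tail bounds for the entries of the Gram matrix. Other approaches with quadratic dependence on $m$ appear in [5, 6]. Much deeper chaining arguments reduce the exponent of $m$ to $3/2$ [7] and to $1$ [8], up to logarithmic factors.

### 1.2. Main Result

We give a simpler proof of the main theorem of [3]. Let $a_j=\xi_j/\sqrt k$, where the $\xi_j$ are independent copies of a real random variable $\xi$ such that

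$$
\mathbb E\,\xi=0,\qquad \mathbb E\,\xi^2=1,\qquad \mathbb E\,e^{\xi^2/K}\le 2 \tag{3}
$$

for some $K>0$. The three distributions in [3, Theorem 1] satisfy (3) with $K=3$. For $1\le m<n$ and $\delta\in(0,1/3)$, we show that the matrix (2) obeys

$$
k\ge c_1m^3\ln(n/m)\quad\Longrightarrow\quad \Pr\big(\Delta_{3m}(A)\le\delta\big)\ge 1-e^{-c_2k/m^2},
$$

with explicit $c_1,c_2>0$ depending only on $\delta$ and $K$. If $n\ge2m$, then $m^3$ can be replaced by $m^2$. The contribution is the proof; the number of observations does not improve on the best known.

The idea is to take an independent copy $A'$ of $A$ and write

$$
\|Az\|_2^2-\|A'z\|_2^2=\big\langle (A-A')z,\,(A+A')z\big\rangle .
$$

Exchanging $a_j$ with its copy $a_j'$ reverses the sign of $a_j-a_j'$ and leaves all of $A+A'$ unchanged. Each column of $A-A'$ can therefore be given independent random signs while $A+A'$ is held fixed. Consequently, we never need to know which variables two columns share, or even whether the two columns are different.

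### 1.3. Organization

Section 2 contains the whole proof, followed by a comparison with earlier arguments. Section 3 treats circulant and left-shifted matrices and system identification, and examines the scope of assumption (3). Section 4 concludes.

## 2. PROOF OF MAIN RESULT

The only feature of (2) that we use is that no $a_j$ occurs twice in the same row or twice in the same column. We first bound the tail of $\Delta_s$ under this hypothesis. The theorem then follows by a choice of constants.

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ be independent copies of a variable satisfying (3). Let $X$ be a $k\times n$ matrix each of whose entries is one of the $\xi_j$, in a fixed arrangement with no index repeated within a row or within a column. Put $A=X/\sqrt k$. Then, for every integer $1\le s\le n$ and every $\delta\in(0,1)$,*

$$
\Pr\big(\Delta_s(A)>\delta\big)\le 2\Big(\frac ns\Big)^2\exp\Big(-\frac{\delta^2k}{32K^2s^2}\Big). \tag{4}
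$$

**Remark 1.** After rescaling, the distributions in [3, Theorem 1] are the standard Gaussian, the uniform distribution on $\{\pm1\}$, and the distribution on $\{-\sqrt3,0,\sqrt3\}$ with probabilities $\frac16,\frac23,\frac16$. For these, $\mathbb E\,e^{\xi^2/3}$ equals $\sqrt3$, $e^{1/3}$ and $(2+e)/3$, respectively, so (3) holds with $K=3$. In general (3) forces $K\ge1$, because $1+1/K\le\mathbb E\,e^{\xi^2/K}$.

*Proof.* Build $X'$ from independent copies $\xi'_j$ in the same arrangement, and let $\mathbb E'$ denote expectation over these copies only. Set

$$
W=(X-X')^{\mathsf T}(X+X'),\qquad \lambda=\frac{\delta}{16K^2s}.
$$

*Difference of squares.* Let $z$ be a unit vector supported in a set $T$ of size $s$. The entries within a row of $X'$ are independent with mean zero and variance one, so $\mathbb E'\|X'z\|_2^2=k$. Hence

$$
\|Xz\|_2^2-k=\mathbb E'\big[\|Xz\|_2^2-\|X'z\|_2^2\big]=\mathbb E'\big[z^{\mathsf T}Wz\big].
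$$

By Cauchy–Schwarz, $(z^{\mathsf T}Wz/s)^2$ is at most the average of the $s^2$ numbers $W_{pq}^2$ with $p,q\in T$. The function $t\mapsto\cosh(\lambda\sqrt t)$ is increasing and convex on $[0,\infty)$, since its power series has non-negative coefficients. Jensen's inequality, applied first to $\cosh$ and then to this function, gives

$$
\cosh\frac{\lambda(\|Xz\|_2^2-k)}{s}\le\mathbb E'\cosh\frac{\lambda z^{\mathsf T}Wz}{s}\le\frac1{s^2}\sum_{p,q\in T}\mathbb E'\cosh(\lambda W_{pq}).
$$

Extend the last sum to all pairs $(p,q)$, so that it no longer depends on $T$. Maximizing over $z$ and taking expectations yields

$$
\mathbb E\cosh\frac{\lambda k\,\Delta_s(A)}{s}\le\frac1{s^2}\sum_{p,q=1}^n\mathbb E\cosh(\lambda W_{pq}). \tag{5}
$$

*Sign symmetry.* Fix $p$ and $q$, possibly equal. Then $W_{pq}=\sum_{i=1}^k u_iv_i$, where $u$ is column $p$ of $X-X'$ and $v$ is column $q$ of $X+X'$. Exchanging $\xi_j$ with $\xi'_j$ preserves the joint distribution of all the variables, fixes $v$, and negates $\xi_j-\xi_j'$. The entries of $u$ involve distinct indices $j$, so any subset of them can be negated without changing the distribution of $(u,v)$. Averaging over the $2^k$ choices of signs gives the equality in

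$$
\mathbb E\cosh(\lambda W_{pq})=\mathbb E\prod_{i=1}^k\cosh(\lambda u_iv_i)
\le\frac12\,\mathbb E\prod_{i=1}^k\cosh(\lambda u_i^2)+\frac12\,\mathbb E\prod_{i=1}^k\cosh(\lambda v_i^2). \tag{6}
$$

For the inequality, expand the first product in multi-index notation as $\sum_\alpha c_\alpha u^\alpha v^\alpha$, where $c_\alpha\ge0$, and use $u^\alpha v^\alpha\le\frac12(u^{2\alpha}+v^{2\alpha})$.

Each product on the right of (6) involves a single column. Its factors are therefore independent copies of $\cosh(\lambda\eta^2)$, where $\eta=\xi-\xi'$ or $\eta=\xi+\xi'$. In both cases $\eta^2\le2\xi^2+2\xi'^2$, so $\mathbb E\,e^{\eta^2/(2K)}\le4$. For $0\le t\le1$ and $x\ge0$, the power series shows that $\cosh(tx)\le1+t^2(\cosh x-1)\le 1+t^2e^x/2$. Taking $t=2K\lambda\le1$ and $x=\eta^2/(2K)$, we get $\mathbb E\cosh(\lambda\eta^2)\le1+8K^2\lambda^2$. Thus

$$
\mathbb E\cosh(\lambda W_{pq})\le e^{8K^2\lambda^2k}. \tag{7}
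$$

*Tail bound.* By (5), (7), Markov's inequality and $\cosh x\ge e^x/2$,

$$
\Pr\big(\Delta_s(A)>\delta\big)\le2\Big(\frac ns\Big)^2\exp\Big(8K^2\lambda^2k-\frac{\lambda k\delta}{s}\Big).
$$

Substituting the value of $\lambda$ gives (4). ∎

**Remark 2.** Introducing an independent copy and exchanging coordinates to create random signs is classical symmetrization [9]. Passing from two Gaussian vectors $g,g'$ to $g-g'$ and $g+g'$ is a standard way to decouple Gaussian quadratic forms; see [10] for Gaussian decoupling and [11, Section 4] for a recent use of this substitution. In that setting the difference and the sum are independent. Here they need not be, and (6) shows that sign symmetry is enough. Controlling $\Delta_s$ through individual matrix entries at the cost of a factor $s$, as in (5), is a variant of the coherence argument used in [4, 5].

The next statement, with $K=3$, contains [3, Theorem 1].

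**Theorem 1.** *Let $1\le m<n$ and $\delta\in(0,1/3)$. Let $A$ be the $k\times n$ Toeplitz matrix (2) with $a_j=\xi_j/\sqrt k$, where the $\xi_j$ are independent copies of a variable satisfying (3). Put*

$$
c_2=\frac{\delta^2}{576K^2},\qquad c_1=\frac3{c_2}.
$$

*If $k\ge c_1m^3\ln(n/m)$, then $A$ has RIP of order $3m$ with constant $\delta$ with probability at least*

$$
1-e^{-c_2k/m^2}. \tag{8}
$$

*When $n\ge2m$, the same conclusion holds as soon as $k\ge c_1m^2\ln(n/m)$.*

*Proof.* Take $s=\min(3m,n)$, so that $\Delta_{3m}=\Delta_s$ and $m\le s\le3m$. Lemma 1 gives

$$
\Pr\big(\Delta_{3m}(A)>\delta\big)\le2(n/m)^2\,e^{-2c_2k/m^2}.
$$

Since $2\le(1+1/m)^m\le(n/m)^m$, the first hypothesis on $k$ gives $2(n/m)^2\le(n/m)^{3m}\le e^{c_2k/m^2}$. When $n\ge2m$, the second hypothesis gives $2(n/m)^2\le(n/m)^3\le e^{c_2k/m^2}$. In either case (8) follows. ∎

The condition $m<n$ is implicit in [3]. For $m=n$ the hypothesis on $k$ is empty, and the conclusion fails already for $k=1$, $n=2$.

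We now compare this argument with the earlier ones.

- The proof in [3] needs a dependency graph, the Hajnal–Szemerédi theorem, and the IID estimate of [2]. That estimate in turn rests on a concentration inequality and a covering of the sphere.
- The proof in [4] treats diagonal and off-diagonal Gram entries separately, and partitions each off-diagonal sum into sums of independent terms. It then needs one tail bound for sums of squares and another for sums of products, each in a bounded and a Gaussian version.
- The Gram entries can also be bounded by the Hanson–Wright inequality. This moves the work into that inequality, whose short proofs [12, 13, 14] require a comparison with Gaussian variables followed by an estimate of the resulting Gaussian form.

In the proof above, the single line (6) does all the work on dependence. There is no partition, covering, Gaussian comparison or imported concentration theorem. There is also no division into cases, either by matrix entry or by distribution.

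## 3. EXTENSIONS

Lemma 1 does not refer to the Toeplitz pattern, so the related matrices considered in [3] require no further estimates.

### 3.1. Circulant CS Matrices

**Theorem 2.** *For $k\le n$, Theorem 1 remains true, with the same hypotheses and constants, for the partial circulant matrix $A_{ip}=a_{(i-p)\bmod n}$, where residues are taken in $\{1,\dots,n\}$.*

*Proof.* The residues $i-p$ are distinct along each row. They are distinct along each column because $k\le n$. Lemma 1 therefore applies, and the proof of Theorem 1 uses nothing else about $A$. ∎

### 3.2. Left-shifted and Subsampled Matrices

The arrangement $A_{ip}=a_{i+p-1}$ has no repeated index in a row or column. Neither does its reduction modulo $n$ when $k\le n$. Theorem 1 thus holds for both. Deleting rows creates no repetition, so the theorem also holds for any fixed set of $k$ distinct rows of a taller matrix of any of these four types, with entries normalized by $\sqrt k$. In the two cyclic cases, the taller matrix must have at most $n$ rows.

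### 3.3. System Identification

Let a linear time-invariant system have an $m$-sparse impulse response $x\in\mathbb R^n$, and drive it with the sequence $a_j=\xi_j/\sqrt k$. Its outputs at fixed distinct times $t_1,\dots,t_k\ge n$ are

$$
y_i=\sum_{p=1}^n a_{t_i+1-p}\,x_p .
$$

The matrix of this system is one of those in Section 3.2. Under the hypotheses of Theorem 1, the recovery result of [1] therefore shows that, with probability at least (8), $\ell_1$ minimization identifies every such $x$ exactly.

### 3.4. Beyond the Three Distributions

The introduction of [3] describes its result in terms of any distribution that yields IID CS matrices. Assumption (3) covers these distributions in the following sense.

Let $\xi$ have a law independent of $k$, with $\mathbb E\,\xi^2=1$, and let $B$ be a $k\times2$ matrix of independent copies of $\xi/\sqrt k$. Suppose that for each $\delta\in(0,1/3)$ there is $c>0$ such that $\Pr(\Delta_2(B)>\delta)\le e^{-ck}$ for all large $k$. Then $\xi$ satisfies (3) for some $K$.

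Indeed, one entry of $B$ with square greater than $2$ forces $\Delta_2(B)>1$, so $\Pr(\xi^2>2k)\le e^{-ck}$ for large $k$. Hence $\mathbb E\,e^{\xi^2/K}$ is finite for large $K$, and it tends to $1$ as $K\to\infty$ by dominated convergence. Moreover, the inner product of the two columns is at most $\Delta_2(B)$, and it tends in probability to $(\mathbb E\,\xi)^2$. Since $\delta$ is arbitrary, $\mathbb E\,\xi=0$.

## 4. CONCLUSIONS

The Toeplitz RIP theorem of [3] can be proved without examining how the rows depend on one another. A difference of squares and an exchange of coordinates reduce it to an exponential moment of one scalar variable. The argument applies to centered, unit-variance subgaussian generators in any fixed arrangement without repetition in a row or column. Because (5) estimates a matrix through its individual entries, the resulting number of observations is quadratic in the sparsity. The argument does not reach the nearly linear bound of [8].
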